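\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}

\begin{document}

\title{Feedback Capacity and an All-Pass Filter with ARMA Gaussian Noises: A Short Proof of the Fang--Zhu Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the lower bound of Fang and Zhu on the feedback capacity of channels with finite-order autoregressive moving-average (ARMA) Gaussian noises. We write down a feedback filter in closed form, read its power off an all-pass identity, and bound its rate by keeping a fixed number of samples at the end of the block. The proof starts from the definition of feedback capacity, and needs no Kalman filter, matrix equation, Bode integral, or variational characterization. It also covers roots that do not come in conjugate pairs, which the statement of the bound allows but its original proof does not treat.
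\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} can increase the capacity of a channel with colored Gaussian noise, and much work has gone into finding out by how much. In \cite{cover}, Cover and Pombra expressed the feedback capacity as a limit of finite-block optimizations. In \cite{kim}, Kim turned this limit into a variational problem over filters and spectra, which was studied further by Liu and Han \cite{liuhan} and by Li and Elia \cite{lielia}. In \cite{derpich}, Derpich and {\O}stergaard found a gap in the proof that a feedback filter alone suffices in that problem. The gap has since been closed for rational spectra by Fay and Sabag \cite{fay}; see also Su, Xu, and Han \cite{suxuhan}.

Explicit lower bounds go back to the coding scheme of Schalkwijk and Kailath \cite{sk}, which was extended to autoregressive (AR) noises by Butman \cite{butman} and by Elia \cite{elia}. In \cite[Theorem~3]{fz}, Fang and Zhu stated a bound for every finite-order autoregressive moving-average (ARMA) noise. It has the form $\log|\lambda_1\cdots\lambda_n|$, where the $\lambda_\ell$ are points outside the unit circle at which the noise filter takes a common value. This bound is the subject of the present paper.

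The argument in \cite{fz} passes through a variant of the Kalman filter, an identity for its Riccati equation, a series of loop transformations, the Bode integral, and the characterization in \cite{kim}. Two of its steps need repair: one transformation can destabilize the loop (Example~\ref{exAR}), and the hypotheses do not force the $\lambda_\ell$ to come in conjugate pairs (Example~\ref{excomplex}). The closest later work is \cite{suhan}, in which Su and Han, extending \cite{shs}, found the exact rate and power of a Schalkwijk--Kailath scheme with arbitrary unstable roots that are closed under conjugation; see also Liu and Elia \cite{liuelia}. For such roots, the bound can be deduced from \cite[Theorem~2.1 and Corollary~2.2]{suhan} by summing the entries of the inverse of a Cauchy matrix. Those results in turn rest on the convergence of posterior precision matrices, finite sections of a Toeplitz operator, and a Lyapunov equation.

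Both routes analyze an optimal estimator, and our proof is shorter because it has no estimator to analyze. Several of its ingredients are borrowed. Using feedback to convey an exponentially growing message sequence at finite power is the idea of \cite{sk,elia,liuelia}, and we generate that sequence by a recurrence as in \cite{shs,suhan}. All-pass factors, and the link between the rate and the zeros of the noise-to-output filter, appear in \cite{kim,liuhan,lielia}. Power is treated as an interpolation problem in \cite[Lemma~3.1]{suhan}. Our contribution consists of three shortcuts: 1) the interpolating filter is written down directly, in \eqref{B}; 2) the rate is bounded at each block length from the last $n$ samples alone; 3) unpaired roots are handled by transmitting the real part of a complex scheme. The only outside results used are textbook facts on linear filters and differential entropy.

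Section~II recalls these facts and the channel model. Section~III contains the proof and two examples, and Section~IV concludes.

\section{Preliminaries}

Random variables are written in boldface and have mean zero, and logarithms are to base $2$. We write $\mathrm{j}$ for the imaginary unit and $\lambda^*$ for the conjugate of $\lambda$. For a sequence $\mathbf{u}=\{\mathbf{u}_k\}_{k\ge1}$, we write $\mathbf{u}_{1:k}=(\mathbf{u}_1,\ldots,\mathbf{u}_k)$.

\subsection{Feedback Capacity}

The channel is real and is given by
\[
\mathbf{y}_k=\mathbf{x}_k(\mathbf{m},\mathbf{y}_{1:k-1})+\mathbf{v}_k,\qquad k=1,2,\ldots,
\]
where the message $\mathbf{m}$ is independent of the noise $\mathbf{v}$. The noise is the stationary ARMA process obtained by passing white Gaussian noise of variance $\sigma^2>0$ through
\[
F(z)=\frac{1+\sum_{i=1}^{q}g_iz^{-i}}{1-\sum_{i=1}^{p}f_iz^{-i}},\qquad f_i,g_i\in\mathbb{R}.
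\]
As in \cite{fz}, $F$ is stable and minimum-phase: its numerator and denominator have no zeros in $|z|\ge1$. The spectral density $\sigma^2|F(\mathrm{e}^{\mathrm{j}\omega})|^2$ is thus positive, and every block of noise samples has finite differential entropy.

We use the same definition of feedback capacity as \cite{fz}, which is due to \cite{cover}:
\begin{equation}\label{def}
C_{\mathrm{f}}=\lim_{k\to\infty}\sup\frac{I(\mathbf{m};\mathbf{y}_{1:k})}{k},
\end{equation}
where the supremum is over all messages and encoders with $\sum_{i=1}^k\mathbb{E}[\mathbf{x}_i^2]\le k\overline{P}$. By the chain rule,
\[
I(\mathbf{m};\mathbf{y}_{1:k})=h(\mathbf{y}_{1:k})-h(\mathbf{v}_{1:k}).
\]

\subsection{Filters and Entropy}

A filter is a proper rational function $H(z)=\sum_{i\ge0}c_iz^{-i}$ with complex coefficients. It always acts from rest, that is,
\[
(H\mathbf{u})_k=\sum_{i=0}^{k-1}c_i\mathbf{u}_{k-i},
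\]
so that multiplying filters, stable or not, amounts to composing them. The filter is strictly causal if $c_0=H(\infty)=0$. It is stable if it has no poles in $|z|\ge1$, in which case the $c_i$ decay geometrically.

The entropy of a complex random vector is the joint entropy of its real and imaginary parts. For an invertible complex matrix $M$, and for $\mathbf{b}$ independent of $\mathbf{a}$, we have \cite{ct}
\begin{align}
h(\mathbf{a})&\le h(\operatorname{Re}\mathbf{a})+h(\operatorname{Im}\mathbf{a}),\label{sub}\\
h(M\mathbf{a})&=h(\mathbf{a})+2\log|\det M|,\label{det}\\
h(\mathbf{a}+\mathbf{b})&\ge h(\mathbf{a}).\label{add}
\end{align}

\section{Feedback Capacity for ARMA Gaussian Noises}

Throughout this section, a \emph{solution} consists of $n\ge1$ distinct complex numbers $\lambda_1,\ldots,\lambda_n$ with $|\lambda_\ell|>1$ and a complex number $\zeta\ne0$ such that, for $\ell=1,\ldots,n$,
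\begin{equation}\label{system}
\left\{
\begin{aligned}
1-\sum_{i=1}^{p}f_i\lambda_\ell^{-i}&=\zeta\Big(1+\sum_{i=1}^{q}g_i\lambda_\ell^{-i}\Big),\\
|\zeta|^2\,\frac{\overline{P}}{\sigma^2}&=\Lambda^2-1,
\end{aligned}
\right.
\end{equation}
where $\Lambda=|\lambda_1\cdots\lambda_n|$. The first equation says that $\zeta F(\lambda_\ell)=1$. We first turn a solution into a filter, and then turn the filter into a coding scheme.

\subsection{An Explicit Feedback Filter}

\begin{proposition}\label{prop}
Given a solution of \eqref{system}, let
\[
D(z)=\prod_{\ell=1}^n\left(1-\lambda_\ell z^{-1}\right),\qquad
G(z)=\prod_{\ell=1}^n\frac{z-\lambda_\ell}{z-1/\lambda_\ell^*},
\]
and
\begin{equation}\label{B}
B(z)=\frac{G(z)-1}{\zeta F(z)}.
\end{equation}
Then $B$ is stable and strictly causal, $(1+B)/D$ is stable, and
\begin{equation}\label{power}
\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\left|B(\mathrm{e}^{\mathrm{j}\omega})F(\mathrm{e}^{\mathrm{j}\omega})\right|^2\mathrm{d}\omega=\overline{P}.
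\end{equation}
\end{proposition}

\begin{IEEEproof}
The first claim holds because $G$ and $1/F$ are stable and $G(\infty)=1$. Since $G(\lambda_\ell)=0$ and $\zeta F(\lambda_\ell)=1$, the function $1+B$ vanishes at every zero $\lambda_\ell$ of $D$, which gives the second claim. On the unit circle, $|z-\lambda_\ell|=|\lambda_\ell^*z-1|$, so $|G|=\Lambda$ there. The mean of $G$ over the circle is $G(\infty)=1$. Hence the mean of $|\zeta BF|^2=|G-1|^2$ is $\Lambda^2-2+1=\Lambda^2-1$, and \eqref{power} follows from \eqref{system}.
\end{IEEEproof}

\subsection{The Lower Bound and Feedback Coding}

The idea is to send $(1+B)\mathbf{s}+B\mathbf{v}$, where the message sequence $\mathbf{s}$ is a combination of the growing modes $\lambda_\ell^k$. The filter $1+B$ cancels these modes, so they cost no power in the long run. Yet the receiver can invert $1+B$ on any finite block and recover $\mathbf{s}+\mathbf{v}$. As $B$ may be complex, the encoder simulates an imaginary part for the noise and sends only a real part.

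\begin{theorem}\label{main}
Every solution of \eqref{system} satisfies
\[
C_{\mathrm{f}}\ge\log\left|\prod_{\ell=1}^n\lambda_\ell\right|.
\]
\end{theorem}

Theorem~3 of \cite{fz} is this inequality for the solution with the largest $\Lambda$ among those in which $\zeta$ and $\prod_\ell\lambda_\ell$ are real. For such solutions $|\zeta|^2=\zeta^2$ and $\Lambda^2=\prod_\ell\lambda_\ell^2$, so that \eqref{system} is exactly the system considered there.

\begin{IEEEproof}
\emph{Coding.} Let $\mathbf{v}'$ be an independent copy of $\mathbf{v}$, and put $\mathbf{w}=\mathbf{v}+\mathrm{j}\mathbf{v}'$. Let $\mathbf{s}_{1:n}$ have the law of $\mathbf{w}_{1:n}$ and be independent of $\mathbf{w}$, and continue it by the recurrence $(D\mathbf{s})_k=0$ for $k>n$. Take $\mathbf{m}=(\mathbf{s},\mathbf{v}')$ as the message and send
\begin{equation}\label{input}
\mathbf{x}=\operatorname{Re}\left[(1+B)\mathbf{s}+B\mathbf{w}\right].
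\end{equation}
This is a feedback encoder, because $B$ is strictly causal and the past noises $\mathbf{v}_i=\mathbf{y}_i-\mathbf{x}_i$ are known from the feedback. The channel output is
\[
\mathbf{y}=\operatorname{Re}\mathbf{r},\qquad\mathbf{r}=(1+B)(\mathbf{s}+\mathbf{w}).
\]
Multiplication by $\mathrm{j}$ preserves the law of $(\mathbf{s},\mathbf{w})$. Hence the real and imaginary parts of $\mathbf{r}$ have the same law, and so do those of $B\mathbf{w}$.

\emph{Rate.} Let $k\ge n$ and $J=\{k-n+1,\ldots,k\}$. On the first $k$ samples, $1+B$ acts as a triangular matrix with unit diagonal. By \eqref{sub} and \eqref{det},
\[
2h(\mathbf{y}_{1:k})\ge h(\mathbf{r}_{1:k})=h(\mathbf{s}_{1:k}+\mathbf{w}_{1:k}).
\]
Subtracting $2h(\mathbf{v}_{1:k})=h(\mathbf{w}_{1:k})$, discarding the samples outside $J$, and using \eqref{add}, we obtain
\begin{align*}
2I(\mathbf{m};\mathbf{y}_{1:k})
&\ge I(\mathbf{s}_{1:k};\mathbf{s}_{1:k}+\mathbf{w}_{1:k})\\
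&\ge I(\mathbf{s}_J;\mathbf{s}_J+\mathbf{w}_J)
\ge h(\mathbf{s}_J)-h(\mathbf{w}_J).
\end{align*}
Now $\mathbf{s}_J=A^{k-n}\mathbf{s}_{1:n}$, where the companion matrix $A$ of the recurrence has $|\det A|=\Lambda$. By stationarity, $\mathbf{w}_J$ has the law of $\mathbf{s}_{1:n}$. Thus \eqref{det} gives
\begin{equation}\label{rate}
I(\mathbf{m};\mathbf{y}_{1:k})\ge(k-n)\log\Lambda.
\end{equation}

\emph{Power.} The sequence $(1+B)\mathbf{s}$ is the response of the stable filter $(1+B)/D$ to $D\mathbf{s}$, which vanishes after time $n$. It therefore tends to zero in mean square. Since $B$ is stable and $\mathbf{w}$ has spectral density $2\sigma^2|F|^2$, \eqref{power} gives $\mathbb{E}|(B\mathbf{w})_k|^2\to2\overline{P}$, and the real part carries half of this. Hence $\mathbb{E}[\mathbf{x}_k^2]\to\overline{P}$.

To meet the power constraint exactly, send $\mathbf{x}_{1:k}$ followed by zeros, up to the block length
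\[
N=\max\left\{k,\left\lceil\frac{1}{\overline{P}}\sum_{i=1}^k\mathbb{E}[\mathbf{x}_i^2]\right\rceil\right\}=k+o(k).
\]
The extra outputs cannot decrease the mutual information in \eqref{rate}. Dividing by $N$ and letting $k\to\infty$, we obtain $C_{\mathrm{f}}\ge\log\Lambda$ from \eqref{def}.
\end{IEEEproof}

Note that the receiver is not given $\mathbf{v}'$. The input \eqref{input} is a real, strictly causal linear function of $\mathbf{v}$ plus an independent Gaussian sequence, which is the form of input used in \cite{cover}. If $\zeta$ is real and the $\lambda_\ell$ are closed under conjugation, then $B$ is real and $\mathbf{v}'$ drops out of \eqref{input}.

The case $n=1$ extends \cite[Corollary~2]{fz} from real to complex roots.

\begin{corollary}
If $\lambda\in\mathbb{C}$ satisfies $|\lambda|>1$ and
\[
\left(|\lambda|^2-1\right)|F(\lambda)|^2\sigma^2=\overline{P},
\]
then $C_{\mathrm{f}}\ge\log|\lambda|$. For $\overline{P}>0$, every ray from the origin contains such a $\lambda$.
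\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{main} with $\zeta=1/F(\lambda)$. Along a ray, the left side is continuous for $|\lambda|\ge1$, vanishes at $|\lambda|=1$, and tends to infinity.
\end{IEEEproof}

We close with two examples, on which the proof does not depend. The first compares our coding scheme with that of \cite{fz}.

\begin{example}\label{exAR}
Consider the first-order AR noise with $f_1=-1/2$, and let $\overline{P}/\sigma^2=288/49$. Then $\lambda_1=3$ and $\zeta=7/6$ form a solution, and
\[
B(z)=-\frac{16}{7}\cdot\frac{z+1/2}{z\,(z-1/3)}.
\]
For $k\ge3$, the input \eqref{input} obeys the stable recursion
\[
\mathbf{x}_k=\tfrac13\mathbf{x}_{k-1}-\tfrac{16}{7}\left(\mathbf{v}_{k-1}+\tfrac12\mathbf{v}_{k-2}\right).
\]
For the same data, the loop in \cite[Theorem~2]{fz} has, in the notation used there, $A=3$, $C=1$, $\widehat{C}=7/6$, and $\widehat{K}=16/7$. Its characteristic polynomial is
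\[
z(z-3)+\tfrac{16}{7}\left(z+\tfrac12\right)=z^2-\tfrac57z+\tfrac87,
\]
whose roots have modulus $\sqrt{8/7}>1$. That loop is therefore unstable. The cause is that the proof of \cite[Theorem~2]{fz} uses $\widetilde{\mathbf{x}}_k=A\widetilde{\mathbf{x}}_{k-1}$ for the estimation error, omitting the correction term $\mathbf{u}_{k-1}$. By Theorem~\ref{main}, the bound itself is unaffected.
\end{example}

The second example shows that unpaired roots matter in \cite[Theorem~3]{fz}.

\begin{example}\label{excomplex}
Let $n=3$, $\overline{P}/\sigma^2=7(32/33)^2$, and
\[
1/F(z)=1-\tfrac18z^{-4}-\tfrac12z^{-8}.
\]
Take $\lambda_1=\sqrt2\,\mathrm{e}^{\mathrm{j}\pi/6}$, $\lambda_2=\mathrm{j}\lambda_1$, and $\lambda_3=-\lambda_1$. Each has $\lambda_\ell^{-4}=\frac14\mathrm{e}^{-2\pi\mathrm{j}/3}$, so they form a solution with $\zeta=33/32$ and the real product $2\sqrt2$. On the other hand, a triple that is closed under conjugation has a real member $\lambda$, which forces $0<\zeta=1/F(\lambda)<1$. By the last equation of \eqref{system}, every such triple gives a strictly smaller bound.
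\end{example}

\section{Conclusion}

We have proved the Fang--Zhu bound directly from the definition of feedback capacity, including the case of unpaired roots, using one explicit filter and elementary entropy inequalities. The common value of $F$ at the roots enters only through Proposition~\ref{prop}. Any other filter with the properties listed there would give a bound by the same proof, and it may be of interest to find further configurations of roots for which such a filter is equally explicit.

\end{document}
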